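# An Elementary Proof of Uniform Rates for Dose-Response Estimators Without Positivity, Under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Giessing (2024) state uniform convergence rates for a localized derivative estimator and an integral estimator of a dose-response curve when positivity fails. We give a short proof of these rates. The bias is bounded by comparing the local design with a product measure, and the random terms need only classical inequalities. The theorem is false as printed, so we add four conditions: kernel windows carry enough mass, the averaging bandwidth is at least of order $n^{-3/4}\log n$, the boundary layer of the support has thin slices (for the derivative), and the treatment density has no bottleneck (for the curve). Counterexamples show that none of the four can be deleted. For local linear fits, we also take the averaging bandwidth to be at most of the order of the treatment bandwidth. The original VC-type conditions and the requirement that certain derivatives vanish on the boundary are not needed.

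**Keywords:** Continuous treatment; positivity; local polynomial regression; uniform convergence.

## 1 Introduction

The effect of a continuous treatment $T\in\mathcal T$ on an outcome $Y$ is commonly summarized by the dose-response curve $m(t)=\mathbb E[Y(t)]$ and its derivative $\theta(t)$. Adjustment for confounders $S\in\mathcal S\subset\mathbb R^d$ usually rests on the following condition.

**Assumption A0** (Positivity). $p(t|s)$ is bounded away from zero on $\mathcal T\times\mathcal S$.

This fails whenever the covariates restrict the available doses. Zhang, Chen and Giessing (2024), henceforth ZCG, replace it with an interchangeability assumption. They estimate $\theta(t)$ by averaging local polynomial slopes over the units treated near $t$, and they integrate the result to estimate $m(t)$. Their main theorem gives uniform rates for both estimators. Our contributions are the following.

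1. **A short proof.** We obtain the same bounds for the same estimators (Theorem 3). The key observation is that, within a kernel window, treatment and covariates are close to independent on average. A single covariance bound then treats interior and boundary points together. We need no expansion of the design matrix, no entropy bound, and no uniform theory for conditional distribution estimators.

2. **Corrected hypotheses.** The printed statement cannot be proved verbatim. Theorem 3 adds conditions on the window mass, the averaging bandwidth $\hbar$, the slices of the boundary, and the treatment density (Assumption A5). For local linear fits, it also requires $\hbar\lesssim h$, where $h$ is the treatment bandwidth. Proposition 4 shows that deleting any one part of A5 makes the theorem false, even under all assumptions of ZCG.

The separate statements of ZCG on asymptotic linearity and the bootstrap are not treated here.

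### 1.1 Other Related Work

The closest work is ZCG itself. As we recall it, the argument in their accompanying 2024 preprint expands the local fit separately at interior and boundary points. It then uses uniform limit theory for VC-type kernel classes, as in Einmahl and Mason (2005).

A revised preprint (Zhang, Chen and Giessing, 2026) assumes a connected treatment support and reports one-dimensional rates and bootstrap validity. We have not seen its rate theorem or the proof of that theorem. Our comparison and counterexamples therefore concern the 2024 statement only. Zhang and Chen (2025) study weighting and doubly robust versions, with the treatment density bounded below on its whole support. Verdinelli and Wasserman (2026) bound the curve without an extrapolation assumption.

Most of our tools are standard. Bounding local polynomial weights given the design follows Stone (1982) and Tsybakov (2009, Section 1.6). The eigenvalue argument is of the kind used by Audibert and Tsybakov (2007). Truncation followed by an exponential inequality on a grid appears, for example, in Hansen (2008). That averaging over covariates shrinks the weights underlies partial means (Newey, 1994) and their derivative versions (Severance-Lossin and Sperlich, 1999). We do not know an earlier source for the product-measure argument in Lemma 2.

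### 1.2 Notation

Let $X=(T,S)$ have density $p$ with support $\mathcal E$ and marginal supports $\mathcal T,\mathcal S$. We write $x=(t,s)$. The density, distribution function and empirical distribution function of $T$ are $p_T$, $F$ and $F_n$. For a set $A$, $|A|$ is its Lebesgue measure and $A\oplus\delta$ is its closed $\delta$-neighborhood.

We put $L=\log n$. Constants in $\lesssim$ and $O(\cdot)$ depend neither on $n$ nor on the evaluation point, and $n$ is always sufficiently large.

## 2 Methodology

### 2.1 Basic Setup

We observe i.i.d. copies $(Y_i,X_i)$, $i=1,\dots,n$, of

$$Y=\mu(T,S)+\epsilon,\qquad \mathbb E(\epsilon|X)=0,\qquad \mathbb E(\epsilon^4|X)\lesssim1.$$

This covers the exogenous noise of ZCG, which we read as independent of $X$. Their treatment equation $T=f(S)+E$ is not needed. The targets are $m(t)=\mathbb E[\mu(t,S)]$ and $\theta=m'$.

**Assumption A1** (Interchangeability). We have $\mathbb E(Y)=\mathbb E[m(T)]$ and, whenever $p_T(t)>0$,

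$$\theta(t)=\mathbb E[\partial_t\mu(t,S)]=\mathbb E[\partial_t\mu(t,S)\mid T=t]=:\theta_C(t).$$

### 2.2 The Estimators

Fix a degree $q\ge1$, kernels $K_T,K_S,\bar K_T$, and bandwidths $h,b,\hbar$. For $v=(v_0,v_S)\in\mathbb R\times\mathbb R^d$, set

$$K(v)=K_T(v_0)K_S(v_S),\qquad z(v)=(1,v_0,\dots,v_0^q,v_S^\top)^\top.$$

Let $D=\operatorname{diag}(h,b,\dots,b)$, $N=nhb^d$, and $V_j=D^{-1}(X_j-x)$. Define

$$\widehat G(x)=\frac1N\sum_jK(V_j)z(V_j)z(V_j)^\top,\qquad \ell_j(x)=\frac{K(V_j)}{Nh}\,e_2^\top\widehat G(x)^{-1}z(V_j).$$

The partial local polynomial estimator of $\partial_t\mu(x)$ is $\widehat\beta_2(x)=\sum_j\ell_j(x)Y_j$.

Next, put $\bar K_\hbar(u)=\hbar^{-1}\bar K_T(u/\hbar)$ and

$$k_i(t)=\tfrac1n\bar K_\hbar(T_i-t),\qquad \widehat p(t)=\sum_ik_i(t),\qquad a_i(t)=k_i(t)/\widehat p(t).$$

The two estimators of ZCG are

$$\widehat\theta_C(t)=\sum_ia_i(t)\widehat\beta_2(t,S_i),\qquad \widehat m_\theta(t)=\frac1n\sum_i\Big[Y_i+\int_{T_i}^t\widehat\theta_C(u)\,du\Big].$$

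Following the 2026 revision, we use the minimum-norm fit when $\widehat G$ is singular, and we set $a_i(t)=0$ when $\widehat p(t)=0$.

## 3 Asymptotic Theory

### 3.1 Regularity Assumptions

The next three assumptions are implied by those of ZCG. As usual, smoothness on a compact set is read as smoothness on a neighborhood of it.

**Assumption A2** (Smoothness). Near $\mathcal T\times\mathcal S$, the derivatives $\partial_t^k\mu$ for $0\le k\le q+1$ and $\partial_t^k\nabla_s^l\mu$ for $k\le1$, $l\le2$ are continuous and bounded. The set $\mathcal E$ is compact. The density $p$ is bounded, vanishes off $\mathcal E$, and has a bounded gradient in the interior of $\mathcal E$.

**Assumption A3** (Boundary). For $0<\delta\le1$:

- (a) $\mathrm P(\|X-x\|\le\delta)\gtrsim\delta^{d+1}$ for all $x\in\mathcal E$.
- (b) $|\partial\mathcal E\oplus\delta|\lesssim\delta$.

**Assumption A4** (Kernels). The kernels are even, Lipschitz, compactly supported probability densities. After rescaling the bandwidths, we take their supports to lie in the unit balls.

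Fix a compact set $\mathcal T'\subset\mathcal T$ on which $p_T$ is bounded away from zero. The estimators use $\widehat\beta_2$ only on

$$\mathcal Q_n=\{(t,s):t\in\mathcal T,\ (u,s)\in\mathcal E\text{ for some }u\text{ with }|u-t|\le\hbar\}.$$

Define the two window masses and the normalized slice of the boundary layer by

$$\pi(x)=\int K(v)p(x+Dv)\,dv,\qquad \bar p(t)=\mathbb E\,\widehat p(t),\qquad \lambda_\delta(t)=\frac{|\{s:(t,s)\in\partial\mathcal E\oplus\delta\}|}{\delta}.$$

**Assumption A5** (Added conditions).

- (a) (Windows) $\pi\gtrsim1$ on $\mathcal Q_n$, and $\bar p\gtrsim p_T$ on $\mathcal T$.
- (b) (Averaging bandwidth) $\hbar\gtrsim n^{-3/4}\log n$.
- (c) (Slices) $\lambda_\delta(t)\lesssim1$ for all $0<\delta\le1$ and all $t$ in a neighborhood of $\mathcal T'$.
- (d) (No bottleneck) $|F(u)-\mathbb 1_{\{u\ge t\}}|\lesssim p_T(u)$ for all $t\in\mathcal T'$ and almost all $u\in\mathbb R$.

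Assumption A3(b) says that $\int\lambda_\delta(t)\,dt\lesssim1$, so (c) is its pointwise form. It holds, for example, for a finite union of disjoint convex polytopes with no facet contained in $\{t\}\times\mathbb R^d$ for any $t\in\mathcal T'$.

Condition (d) is of isoperimetric type (cf. Bobkov and Houdré, 1997) and forces $\mathcal T$ to be an interval. On an interval, it holds if $p_T$ is bounded below on compact subsets of the interior and is monotone near both endpoints. In particular, $p_T$ may vanish at the endpoints.

For comparable bandwidths, (a) follows from the original assumptions.

**Lemma 1** (Window mass). *Suppose that A2–A4 hold, $K_S(0)>0$, $\bar K_T(0)>0$, and $K_T>0$ on $[-c_0,c_0]$. If $h\asymp b\to0$ and $\hbar\le c_0h$, then A5(a) holds.*

For such kernels, the bandwidths $h\asymp b\asymp n^{-1/(d+5)}$ and $\hbar\asymp n^{-1/5}$ recommended by ZCG satisfy A5(a,b) in every dimension.

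### 3.2 Uniform Consistency

Let $\widehat g(x)=N^{-1}\sum_jK(V_j)z(V_j)\mu(X_j)$, $G=\mathbb E\widehat G$, and $g=\mathbb E\widehat g$. The population slope is

$$\beta_n(x)=h^{-1}e_2^\top G(x)^{-1}g(x).$$

Put $\kappa_n=1+b^2/h$ and

$$\eta_n(t)=h^q+b^2\Big[1+\lambda_h(t)+\int K_T(u)\lambda_b(t+hu)\,du\Big]+\hbar^2\big[1+\lambda_\hbar(t)\big].$$

**Lemma 2** (Bias). *Suppose that A1, A2, A4 and A5(a) hold and $h,b,\hbar\to0$. If $q=1$, suppose also that $\hbar\lesssim h$. Then, for $x\in\mathcal Q_n$ and $t\in\mathcal T$:*

- (a) $\|G(x)^{-1}\|\lesssim1$ *and* $|\beta_n(x)|\lesssim\kappa_n$.
- (b) $\mathbb E\big[\bar K_\hbar(T-t)\,|\beta_n(t,S)-\partial_t\mu(t,S)|\big]\lesssim\eta_n(t)$.
- (c) $\big|\mathbb E\big[\bar K_\hbar(T-t)\{\partial_t\mu(t,S)-\theta(t)\}\big]\big|\lesssim\eta_n(t)$.

The bias and stochastic rates stated by ZCG are

$$\rho_n=h^q+b^2+\frac{\max\{h,b\}^4}{h},\qquad \tau_n=\sqrt{\frac{|\log(hb^d)|}{nh^3b^d}}+\hbar^2+\sqrt{\frac{|\log\hbar|}{n\hbar}}.$$

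**Theorem 3** (Uniform rates). *Suppose that A1–A4 and A5(a,b) hold and $\rho_n+\tau_n\to0$. If $q=1$, suppose also that $\hbar\lesssim h$.*

*(a) Under A5(c),*

$$\sup_{t\in\mathcal T'}|\widehat\theta_C(t)-\theta_C(t)|=O(\rho_n)+O_P(\tau_n).$$

*(b) Under A5(d),*

$$\sup_{t\in\mathcal T'}|\widehat m_\theta(t)-m(t)|=O_P(n^{-1/2})+O(\rho_n)+O_P(\tau_n).$$

Both parts come from one inequality, (9) below. Part (a) takes its supremum and part (b) integrates it.

**Proposition 4** (No added condition can be deleted). *For each of the four parts of A5, there are a model and bandwidths, with $q=2$, that satisfy the other three parts and all assumptions of the theorem of ZCG, but violate one of the two bounds in Theorem 3. Moreover, the exponent $3/4$ in A5(b) cannot be increased.*

All proofs are in Appendix A.

## 4 Discussion

The proof uses $p$ only through the mass of the windows, its upper bound, and its $L^1$ change under small shifts. This is why we need neither second derivatives of $p$ nor the conditions $\nabla p=0$ and $\partial_{s_j}^2\mu=0$ on $\partial\mathcal E$ imposed by ZCG. In an additive model, the latter would force the confounding effect to be affine in each coordinate.

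Assumption A5 is sufficient, but it need not be necessary in a given model. For instance, suppose that $\mu$ is a function of $t$ plus a linear function of $s$, as in all simulations of ZCG. Then the proof of Lemma 2 has $R=O(h^{q+1})$ and $\zeta=0$, so A5(c) can be omitted. We also do not claim that the side condition for $q=1$ is necessary. It can be dropped if $\partial_t^3\mu$ is bounded.

## A Proofs

### A.1 Proof of Lemma 1

Let $x=(t,s)\in\mathcal Q_n$, and choose $(u,s)\in\mathcal E$ with $|u-t|\le c_0h$. For a small constant $c>0$, the function $K(D^{-1}(\cdot-x))$ is bounded below on the ball of radius $ch$ about $(u,s)$. By A3(a), this ball has probability $\gtrsim h^{d+1}\asymp hb^d$. Hence $\pi(x)\gtrsim1$.

Now take $\delta=c\hbar$, where $\bar K_T>0$ on $[-c,c]$. Integrating A3(a) over the slice of $\mathcal E$ at $t$, whose measure is $\gtrsim p_T(t)$, gives

$$\delta^{d+1}p_T(t)\lesssim\int\mathrm P(\|X-(t,s)\|\le\delta)\,ds\lesssim\delta^d\,\mathrm P(|T-t|\le\delta)\lesssim\delta^{d+1}\bar p(t).\qquad\square$$

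### A.2 Proof of Lemma 2

Fix $x\in\mathcal Q_n$, and let $V=(V_0,V_S)$ have density $K(v)p(x+Dv)/\pi(x)$. Then $G(x)=\pi(x)\,\mathbb E[z(V)z(V)^\top]$. Moreover, $h\beta_n(x)$ is the coefficient of $V_0$ in the least squares projection of $\mu(x+DV)$ on $z(V)$.

**Invertibility.** By A5(a), $V$ has a uniformly bounded density supported in $[-1,1]^{d+1}$. A nonzero polynomial vanishes on a null set. By compactness of the unit sphere, the measure of $\{v\in[-1,1]^{d+1}:|a^\top z(v)|\le c\}$ therefore tends to zero as $c\to0$, uniformly over unit vectors $a$.

So there is a fixed $c>0$ with $\mathrm P(|a^\top z(V)|>c)\ge1/2$ for all such $a$. This gives $\|G^{-1}\|\lesssim1$. Since $z$ contains the constant, it also gives $\|\operatorname{Cov}(\phi)^{-1}\|\lesssim1$ for $\phi=(V_0,\dots,V_0^q)^\top$.

**Near independence.** Freezing either argument of $p$ turns $\nu(dv)=K(v)p(x+Dv)\,dv$ into a product measure. The $L^1$ costs of doing so are

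$$\Delta_T=\int K(v)\,|p(x+Dv)-p(t,s+bv_S)|\,dv,$$

$$\Delta_S=\int K(v)\,|p(x+Dv)-p(t+hv_0,s)|\,dv.$$

For all functions $\chi,\psi$ bounded by one, we claim that

$$|\operatorname{Cov}(\chi(V_0),\psi(V_S))|\lesssim\min\{\Delta_T,\Delta_S\},\qquad \|\mathbb E[\chi(V_0)V_S]\|\lesssim\Delta_S.\tag{1}$$

Indeed, $\pi^2$ times the covariance equals $\nu(1)\nu(\chi\psi)-\nu(\chi)\nu(\psi)$. This expression vanishes for product measures and is Lipschitz in total variation on measures of bounded mass. The second bound holds because $\int v_SK_S(v_S)\,dv_S=0$.

**The slope.** Let $H(\cdot)=\mu(t+hv_0,\cdot)-\mu(t,\cdot)$, whose gradient and Hessian are $O(h)$. Then

$$\mu(x+Dv)=\mu(t+hv_0,s)+[\mu(t,s+bv_S)-\mu(t,s)]+[H(s+bv_S)-H(s)].$$

Apply Taylor's theorem to each of the three terms. The result is a linear combination of the entries of $z(v)$, in which $v_0$ has coefficient $h\,\partial_t\mu(x)$, plus

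$$R(v)=b^2\psi(v_S)+hb\,\gamma(v_0)^\top v_S+O(h^{q+1}+hb^2),$$

where $\psi$ and $\gamma$ are uniformly bounded.

Write the projection of $R(V)$ on $z(V)$ as $a_0+a^\top\phi+\alpha^\top V_S$. Then $a_1=h[\beta_n(x)-\partial_t\mu(x)]$. By invertibility, $\|\alpha\|\lesssim\|R\|_\infty\lesssim h^{q+1}+hb+b^2$. The normal equations give

$$\operatorname{Cov}(\phi)\,a=\operatorname{Cov}\big(\phi,\ b^2\psi(V_S)-\alpha^\top V_S\big)+hb\,\mathbb E\big[(\phi-\mathbb E\phi)\gamma(V_0)^\top V_S\big]+O(h^{q+1}+hb^2).$$

Apply (1) to the first two terms and divide by $h$. Since $\Delta_T,\Delta_S\lesssim1$, we obtain

$$|\beta_n(x)-\partial_t\mu(x)|\lesssim h^q+b^2\Big(1+\frac{\Delta_T}{h}+\frac{\Delta_S}{b}\Big).\tag{2}$$

In particular $|\beta_n(x)|\lesssim\kappa_n$, which completes (a).

**Integration over $s$.** A $\delta$-ball centered outside $\partial\mathcal E\oplus\delta$ lies either in the interior of $\mathcal E$, where $\nabla p$ is bounded, or outside $\mathcal E$, where $p=0$. Hence, for every $t\in\mathbb R$ and $\|y\|\le\delta$,

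$$\int|p((t,s)+y)-p(t,s)|\,ds\lesssim\delta\,[1+\lambda_\delta(t)].\tag{3}$$

It follows that

$$\int\frac{\Delta_T}{h}\,ds\lesssim1+\lambda_h(t),\qquad \int\frac{\Delta_S}{b}\,ds\lesssim1+\int K_T(u)\lambda_b(t+hu)\,du.$$

Since $p$ is bounded, integrating (2) over $\{s:(t,s)\in\mathcal Q_n\}$ proves (b).

**Averaging bias.** Put $\zeta(t,s)=\partial_t\mu(t,s)-\mathbb E[\partial_t\mu(t,S)]$. By A1, $\int\zeta(u,s)p(u,s)\,ds=0$ for every $u$. The expectation in (c) therefore equals

$$\iint\bar K_T(u)\,[\zeta(t,s)-\zeta(t+\hbar u,s)]\,p(t+\hbar u,s)\,ds\,du.$$

This is $O(\hbar)$, which suffices when $q=1$. When $q\ge2$, Taylor's theorem and $\int u\bar K_T(u)\,du=0$ turn it into

$$-\hbar\iint u\bar K_T(u)\,\partial_t\zeta(t,s)\,[p(t+\hbar u,s)-p(t,s)]\,ds\,du+O(\hbar^2).$$

Now (3) proves (c). $\square$

### A.3 Proof of Theorem 3

**Lemma A.1** (Bernstein's inequality on a grid). *Let $\xi_1,\dots,\xi_n$ be independent random functions on a subset of a fixed bounded Euclidean set. Suppose that each is bounded by $M$ and is $n^A$-Lipschitz, with $A$ fixed. Put $\sigma^2(y)=\sum_j\mathbb E\,\xi_j(y)^2$. With probability at least $1-1/n$, for all $y$,*

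$$\Big|\sum_j[\xi_j(y)-\mathbb E\xi_j(y)]\Big|\lesssim\sigma(y)\sqrt L+ML+n^{-1}.$$

*Proof.* At a fixed $y$, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) says that the left side exceeds $\sigma(y)\sqrt{2u}+Mu$ with probability at most $2e^{-u}$. Take $u$ to be a large multiple of $L$, and use a union bound over an $n^{-A-2}$-net of polynomial size. Moving to the nearest net point changes the centered sum by at most $2/n$ and $\sigma$ by at most $n^{-3/2}$. $\square$

**Preliminaries.** Put

$$r_n=\sqrt{L/(nh^3b^d)},\qquad \bar r_n=\sqrt{L/(n\hbar)}.$$

If $hb^d<n^{-1/8}$, then $L\le8|\log(hb^d)|$ and $r_n\lesssim\tau_n$. Otherwise $b\ge n^{-1/8}$ and $r_n\le n^{-5/16}\sqrt L=o(b^2)$. The same dichotomy for $\hbar$ gives $\bar r_n\lesssim\tau_n$. Terms of order $O_P(r_n+\bar r_n)$ are therefore within the claimed bounds. Also $r_n,\bar r_n\to0$, so $h\ge n^{-1/3}$ and $b,\hbar\ge1/n$.

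The Lipschitz hypothesis of Lemma A.1 holds in every application below, because the bandwidths are at least $1/n$ and inversion is Lipschitz where inverses are bounded. A product such as $k_i(t)\beta_n(t,S_i)$ is read as zero when $k_i(t)=0$. If $k_i$ vanishes at one of two points, the increment of the product is controlled by that of $k_i$.

**Step 1: The local fit.** Apply Lemma A.1 to the entries of $\widehat G$ and $\widehat g$, with $M,\sigma^2\lesssim1/N$. With probability tending to one, uniformly on $\mathcal Q_n$,

$$\|\widehat G-G\|+\|\widehat g-g\|\lesssim\sqrt{L/N}=hr_n.$$

By Lemma 2(a), $\|\widehat G^{-1}\|\lesssim1$ on this event. Since $N^{-1}\sum_jK(V_j)=\widehat G_{11}\lesssim1$, we get

$$\Big|\sum_j\ell_j(x)\mu(X_j)-\beta_n(x)\Big|\lesssim r_n,\qquad |\ell_j(x)|\lesssim\frac{K(V_j)}{Nh},\qquad \sum_j|\ell_j(x)|\lesssim\frac1h.\tag{4}$$

Define

$$w_j(t)=\sum_ia_i(t)\ell_j(t,S_i),\quad Z(t)=\sum_jw_j(t)\epsilon_j,\quad U(t)=\sum_ia_i(t)\beta_n(t,S_i)-\theta(t).$$

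The $a_i$ are nonnegative and sum to at most one. Thus (4) gives, for all $t\in\mathcal T$,

$$\widehat\theta_C(t)-\theta(t)=Z(t)+U(t)+O(r_n),\tag{5}$$

$$\sum_j|w_j(t)|\lesssim\frac1h,\qquad \sum_jw_j(t)^2\lesssim\frac1{Nh^2}=\frac{r_n^2}{L}.\tag{6}$$

**Step 2: The average.** Apply Lemma A.1 to the $k_i$, with $M\lesssim1/(n\hbar)$ and $\sigma^2\lesssim\bar p/(n\hbar)$. It gives $|\widehat p-\bar p|\lesssim\bar r_n\sqrt{\bar p}+\bar r_n^2$. Hence, by A5(a),

$$p_T\lesssim\bar p\lesssim\widehat p+\bar r_n^2\quad\text{on }\mathcal T.\tag{7}$$

Next consider

$$\widehat p(t)U(t)=\sum_ik_i(t)[\beta_n(t,S_i)-\theta(t)].$$

Its mean is $O(\eta_n(t))$ by Lemma 2(b,c). Since $(\beta_n-\theta)^2\lesssim1+\kappa_n|\beta_n-\partial_t\mu|$, Lemma 2(a,b) lets us apply Lemma A.1 with $M\lesssim\kappa_n/(n\hbar)$ and $\sigma^2\lesssim(1+\kappa_n\eta_n)/(n\hbar)$. Therefore

$$\widehat p\,|U|\lesssim\eta_n+\bar r_n\sqrt{1+\kappa_n\eta_n}+\kappa_n\bar r_n^2\lesssim\eta_n+\bar r_n+\kappa_n\bar r_n^2.\tag{8}$$

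By (7) and $|U|\lesssim\kappa_n$, the same bound holds for $p_T|U|$. Assumption A5(b) gives $\bar r_n^3\lesssim n^{-3/8}\le h$, so

$$\kappa_n\bar r_n^2\le\bar r_n^2+(b^4+\bar r_n^4)/h\lesssim\bar r_n+b^4/h.$$

Combining this with (5), we conclude that, with probability tending to one,

$$p_T(t)\,\big|\widehat\theta_C(t)-\theta(t)-Z(t)\big|\lesssim\eta_n(t)+\frac{b^4}{h}+r_n+\bar r_n\qquad\text{for all }t\in\mathcal T.\tag{9}$$

All events used so far depend only on the design $X_1,\dots,X_n$. We work on their intersection.

**Step 3: Part (a).** On $\mathcal T'$ we have $p_T\gtrsim1$ and $\theta=\theta_C$, and A5(c) gives $\eta_n\lesssim h^q+b^2+\hbar^2$. By (9), it remains to show that $\sup_{\mathcal T'}|Z|=O_P(r_n)$.

Apply Lemma A.1 to the functions $(t,s)\mapsto k_i(t)(2-\|S_i-s\|/b)_+$. Their sum has mean $O(b^d)$, with $M\lesssim1/(n\hbar)$ and $\sigma^2\lesssim b^d/(n\hbar)$. The sum is thus uniformly $O(b^d+\bar r_n^2)$ with probability tending to one.

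Only indices $i$ with $\|S_i-S_j\|\le b$ contribute to $w_j$, and $\widehat p\gtrsim1$ on $\mathcal T'$ by (7). Hence

$$W:=\max_j\sup_{t\in\mathcal T'}|w_j(t)|\lesssim\frac{b^d+\bar r_n^2}{Nh}.\tag{10}$$

Let $\epsilon_j'=\epsilon_j\mathbb 1_{\{|\epsilon_j|\le n^{1/4}\}}$. Since $\mathbb E\epsilon^4<\infty$, we have $n\mathrm P(|\epsilon|>n^{1/4})\to0$. So $\epsilon_j'=\epsilon_j$ for all $j$ with probability tending to one. Also $|\mathbb E(\epsilon_j'|X_j)|\lesssim n^{-3/4}$.

Apply Lemma A.1 to $w_j(t)\epsilon_j'$, conditionally on the design. By (6), with probability tending to one,

$$\sup_{\mathcal T'}|Z|\lesssim n^{-3/4}/h+r_n+n^{1/4}WL.$$

The first term is at most $r_n$. For the last term, (10) gives

$$\frac{n^{1/4}WL}{r_n}\lesssim\sqrt{\frac{b^dL}{h\sqrt n}}+n^{1/4}\bar r_n^2\,hr_n\to0,$$

by $h\ge n^{-1/3}$ and A5(b). This proves (a).

**Step 4: Part (b).** By A5(d), $\mathcal T$ is an interval. The fundamental theorem of calculus gives

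$$\widehat m_\theta(t)-m(t)=\frac1n\sum_i[Y_i-m(T_i)]+\int_{\mathcal T}[\widehat\theta_C(u)-\theta(u)]\,[F_n(u)-\mathbb 1_{\{u\ge t\}}]\,du.$$

The first term is $O_P(n^{-1/2})$ by A1. By (5), $|\widehat\theta_C-\theta-Z|\lesssim\kappa_n$. With A5(d), the integral is therefore bounded, uniformly in $t\in\mathcal T'$, by a constant times

$$\int_{\mathcal T}|Z|\;+\;\int_{\mathcal T}p_T\,|\widehat\theta_C-\theta-Z|\;+\;\kappa_n\|F_n-F\|_\infty.$$

The first summand has conditional expectation $O(r_n)$ by (6). The second is bounded by integrating (9), since A3(b) gives $\int_{\mathcal T}\eta_n\lesssim h^q+b^2+\hbar^2$. The third is $O_P(\kappa_n/\sqrt n)=O_P(r_n)$, because $\mathrm P(\|F_n-F\|_\infty>u)\le2e^{-2nu^2}$ (Massart, 1990). This proves (b). $\square$

### A.4 Proof of Proposition 4

We use $q=2$ and Epanechnikov kernels, radial when $d>1$. In each example, $p$ is constant on a finite union of disjoint convex polytopes, and $\mu$ is smooth and locally constant in $s$. The smoothness, boundary and kernel conditions of ZCG therefore hold, with their boundary-layer bound read for $\delta\le1$. Assumption A1 is immediate when $\mu$ does not depend on $s$. Unless noted, the three retained parts of A5 follow from the criteria in Section 3.1.

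Except in the second example, $T=f(S)+E$, where $S$, $E\sim\mathrm{Uniform}[-1,1]$ and $\epsilon\sim\mathcal N(0,1)$ are independent. Given the design, each estimation error is then Gaussian. With conditional probability at least $1/2$, it is at least as large in absolute value as its conditional mean. It thus suffices to bound that mean from below. Statements about the sample hold with probability tending to one.

**Without A5(a).** Let $S\sim\mathrm{Uniform}[0,1]$, $f(s)=s$, $\mu=t-3/2$, and $\mathcal T'=\{3/2\}$. Take $h=b=n^{-1/8}$ and $\hbar=n^{-1/10}$, so that $\rho_n+\tau_n\asymp\hbar^2$.

The event $\{|T-3/2|\le\hbar/2,\ S<1/2-2h\}$ has probability of order $\hbar^2$. Observations in it carry total weight $\gtrsim\hbar$ in $\widehat\theta_C(3/2)$. Their windows, centered at $(3/2,S_i)$, miss $\mathcal E$, so the formula of ZCG is undefined there.

Under the minimum-norm convention, each fitted coefficient vector has as its conditional mean an orthogonal projection of $e_2$. The mean slope thus lies in $[0,1]$, and it is zero for an empty window. Since $\theta=1$, the conditional bias has size $\gtrsim\hbar$.

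**Without A5(b).** Fix $a\in(3/4,1)$ and $k\in(4,1/(1-a))$. Let $X$ be uniform on $[0,1]^2$, $\mu=0$, and $\mathcal T'=[1/4,3/4]$. Let $\epsilon$ be symmetric and independent of $X$, with $\mathrm P(|\epsilon|>y)=y^{-k}$ for $y\ge1$. Take $h=1/L$, $b=L^5/n$, and $\hbar=n^{-a}$. Then $\rho_n+\tau_n\to0$, and A5(a) holds because $\pi\ge1/4$ and $\bar p\ge1/2$.

Among observations in $[1/3,2/3]^2$, let $j$ maximize $|\epsilon_j|$, so that $|\epsilon_j|\ge n^{1/k}/L$. Since $nhb=L^4$, a union bound over $j$ shows that some $i$ satisfies $|S_i-S_j|\le b/2$ and $h/4\le T_j-T_i\le h/2$.

Step 1 does not use A5(b). For windows inside the square, it gives

$$e_2^\top\widehat G^{-1}z(v)=\frac{v_0}{\int u^2K_T(u)\,du}+o(1).$$

So all summands of $w_j(T_i)$ are nonnegative. Since $\widehat p\lesssim1$, the $i$th summand is $\gtrsim(n\hbar Nh)^{-1}=n^{a-1}L^{-3}$. Hence $|w_j(T_i)\epsilon_j|\to\infty$. The sign of $\epsilon_j$ is symmetric, so $|\widehat\theta_C(T_i)|\ge|w_j(T_i)\epsilon_j|$ with conditional probability at least $1/2$. Even uniform consistency fails.

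**Without A5(c).** Let $S$ be uniform on the union of $I_k=[2k,2k+1]$, $k=1,\dots,4$. On these intervals, let $f(s)$ equal $1$, $s-3$, $2$ and $0$, respectively. Choose a smooth $\chi$ supported in $(-1,1)$, equal to one near zero, with $\int_0^1u^2\chi(u)\,du=0$. Put

$$g_1(t)=-t\chi(t),\qquad g_2=\chi,\qquad g_3=-g_1-g_2,\qquad g_4=0,$$

and let $\mu(t,s)=-\int_t^1g_k(u)\,du$ for $s$ near $I_k$. Then $m=\theta=0$.

For $t\in[0,1)$, the slices of $\mathcal E$ over $I_1,I_2,I_3$ have lengths $1,t,0$, so $\theta_C(t)$ is proportional to $g_1(t)+tg_2(t)=0$. At all other levels, $\partial_t\mu$ vanishes on the slice. Finally, $\mathbb E(Y)=\frac1{16}\int_0^1u^2\chi(u)\,du=0$. Thus A1 holds.

Take $\mathcal T'=\{0\}$, which is interior to $\mathcal T=[-1,3]$, and $h=b=2\hbar=n^{-1/8}$. Near $t=0$, $\mu$ is quadratic in $t$ on each $I_k$, so the local fits are unbiased. The conditional mean of $\widehat\theta_C(0)$ is therefore the total weight of the observations in $I_2$. This has order $n^{-1/8}$, whereas $\rho_n+\tau_n\asymp n^{-1/4}\sqrt L$.

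**Without A5(d).** Let $S$ be uniform on $[1,2]^3\cup[-2,-1]^3$, and put

$$f(s)=s_1+s_2+s_3-2\operatorname{sign}(s_1),\qquad \mu=t,\qquad \mathcal T'=\{-2,2\}.$$

Here $\mathcal T=[-5,5]$ is connected, but $p_T(u)\asymp|u|^3$ near zero. Take $h=b=n^{-1/10}$ and $\hbar=n^{-2/3}$, so that $\rho_n+\tau_n\asymp n^{-1/6}\sqrt L$.

The conditional mean of $\widehat\theta_C(u)$ is $\mathbb 1_{\{\widehat p(u)>0\}}$. With $\delta=n^{-1/8}$, there are $O_P(n\delta^4)$ treatments in $[-2\delta,2\delta]$. Their $\hbar$-neighborhoods have total length $O_P(n\hbar\delta^4)=o_P(\delta)$. Hence $\widehat p$ vanishes on a subset of $[-\delta,\delta]$ of measure at least $\delta$. The conditional mean of $\widehat m_\theta(2)-\widehat m_\theta(-2)$ then falls short of $m(2)-m(-2)$ by at least $n^{-1/8}$, which violates the bound in part (b). $\square$
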